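# The Singular Value Condition for Absolute Value Equations with I.I.D. Subgaussian Coefficients Is Asymptotically Conservative by the Factor π

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equation $tAx+B|x|=b$ is commonly studied under the condition $\kappa:=\sigma_{\max}(B)/\sigma_{\min}(tA)<1$. We show that the true threshold is $\kappa=\pi$ when $A$ and $B$ are independent square matrices with i.i.d. centered subgaussian entries and the dimension tends to infinity. The following statements hold with probability tending to one. If $\kappa\le\pi-\varepsilon$, every right-hand side has exactly one solution, and Jiang's smoothing Newton method converges to it from every starting point. If $\kappa\ge\pi+\varepsilon$ and $\kappa$ is bounded, every right-hand side remains solvable, but some have more than any prescribed number of solutions. In this range, for all but finitely many $t$, the method fails on an open set of right-hand sides and starting points. We also find the optimal error bound constant to leading order.

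**Key words:** Absolute value equations; unique solvability; random matrices; smoothing Newton method; sharp threshold.

## 1 Introduction

For $A,B\in\Re^{n\times n}$, $b\in\Re^n$ and a scale $t>0$, consider the absolute value equation

$$H_t(x):=tAx+B|x|=b, \tag{1}$$

which goes back to Rohn [9]. Jiang [3] analyzed a smoothing Newton method for Eq. 1 under the condition

$$\kappa(t):=\frac{\sigma_{\max}(B)}{\sigma_{\min}(tA)}<1, \tag{2}$$

and tested it on independent Gaussian matrices, with $t$ chosen to enforce Eq. 2. The example $x+|x|=0$ shows that the constant 1 is optimal for general data. We ask what the correct constant is for the matrices of that test.

An exact deterministic criterion is known. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$, and put

$$\gamma(t):=\min_{D\in\mathcal D}\sigma_{\min}(tA+BD).$$

Eq. 1 is uniquely solvable for every $b$ exactly when $\gamma(t)>0$ [4, 15]. For invertible $A$, this says that $t$ exceeds the sign-real spectral radius [12] of $A^{-1}B$. Chen, Yu, Han and Ma [1] proved convergence of a non-monotone smoothing Newton method under this criterion. Zamani and Hladík [17] studied $1/\gamma$ as a condition number when $B=-I$. However, checking such robust nonsingularity is NP-hard in general [6], and we know of no result that locates the threshold for a random pair.

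In this paper, we locate it under the following assumption.

**Assumption 1** *The matrices $A$ and $B$ are independent. Each has i.i.d. subgaussian entries with mean zero and variance one. The two laws may differ, but do not depend on $n$.*

The analysis in [3] rests on the inequality $\gamma(t)\ge\sigma_{\min}(tA)-\sigma_{\max}(B)$. Under Assumption 1 we prove that, in probability and uniformly in $t$,

$$\gamma(t)=\Big(\sigma_{\min}(tA)-\frac1\pi\,\sigma_{\max}(B)\Big)_++o(\sqrt n). \tag{3}$$

Here $\sigma_{\max}(B)\approx2\sqrt n$. We then show that $\kappa=\pi$ is the threshold both for unique solvability for all $b$ and for global convergence of the method of [3] for all $b$. For comparison, the sharper sufficient condition $\|(tA)^{-1}B\|<1$ reaches only $\kappa=2$.

The idea is that $A^{-1}$ is close to a matrix of bounded rank. For a rank-one matrix $vw^T$, the sign-real spectral radius is $\sum_i|v_i||w_i|$, which is about $2/\pi$ for independent random unit vectors. We show that the other singular directions do not change this value, although their singular values are of the same order. To treat non-Gaussian entries we adapt the sampling and central limit argument of Tao and Vu [13].

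We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $G^+$ for the pseudoinverse, and $B_i$ for the $i$-th column of $B$. A signature matrix is a diagonal matrix with entries $\pm1$, and $sgn(0):=1$. The symbol $o(1)$ denotes a quantity tending to zero in probability, and "w.h.p." means with probability tending to one as $n\to\infty$. Positive constants $c,C$ depend only on the laws of the entries.

## 2 Unique Solvability

We begin with two lemmas that collect known facts.

**Lemma 1** *(i) $\gamma(t)=\min_{x\ne y}\|H_t(x)-H_t(y)\|/\|x-y\|$. (ii) $\gamma(t)/t$ is nondecreasing. (iii) $H_t$ is bijective if and only if $\gamma(t)>0$.*

**Proof.** For fixed $h$, the vector $|y+h|-|y|$ ranges over $\{Dh:D\in\mathcal D\}$ as $y$ varies. This gives (i). Part (ii) follows from $\gamma(t)/t=\min_D\sigma_{\min}(A+BD/t)$. Part (iii) is [15, Theorem 3.2]. □

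**Lemma 2** *Let the matrix $G$ and the vector $a$ have i.i.d. entries as in Assumption 1.*

*(i) [10] If $G$ or $G^T$ is $p\times q$ with $p\ge q$, and $l=p-q+1$, then for all $\varepsilon>0$,*
$$P\{\sigma_{\min}(G)\le\varepsilon(\sqrt p-\sqrt{q-1})\}\le(C\varepsilon)^l+e^{-cp}.$$
*In particular, $P\{\sigma_{\min}(G)\le cl/\sqrt p\}\le2e^{-cl}$, and $G$ has full rank with probability at least $1-e^{-cp}$.*

*(ii) [11] For a fixed matrix $M$ and $r>0$,*
$$P\{|\,\|Ma\|-\|M\|_F|>r\}\le2e^{-cr^2/\|M\|^2}.$$

*(iii) [16; 2, 13] If $G$ is $n\times n$, then $\sigma_{\max}(G)/\sqrt n=2+o(1)$, and $P\{\sqrt n\,\sigma_{\min}(G)>y\}\to e^{-y-y^2/2}$ for $y>0$.*

For a nonzero subspace $E\subset\Re^p$, define

$$\Delta(E):=\max_{x\in E,\ \|x\|=1}\Big|\frac{\|x\|_1}{\sqrt p}-\sqrt{\frac2\pi}\Big|.$$

The next lemma says that all vectors in a random kernel resemble Gaussian vectors. For $m=1$, much more was proved by Nguyen and Vu [5]. The comparison of two matrix norms in part (i) follows Wei [14].

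**Lemma 3** *Fix $m\ge1$. Let $G$ be an $(n-m)\times n$ matrix with entries as in Assumption 1, let $E=\ker G$, and let $P_E$ be the orthogonal projector onto $E$.*

*(i) $\mathbb E\|P_Ee_i\|^4\le C_m/n^2$ for every $i$, and hence $\max_i\|P_Ee_i\|=o(1)$.*

*(ii) $\Delta(E)=o(1)$.*

**Proof.** (i) By symmetry, take $i=1$. For $m\le l\le n/2$, write the first $n-l$ rows of $G$ as $[a,G_l]$, where $a$ is the first column. Each of the next three assertions fails with probability at most $Ce^{-cl}$.

First, $G_l$ has full row rank and $\|G_l^+\|\le C\sqrt n/l$, by Lemma 2(i).

Second, $\|G_l^+\|_F^2\ge n/(16l)$. Indeed, $\|G_l^+\|_F^2=\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the other rows. When those rows are linearly independent, their span has codimension $l$. Lemma 2(ii) then gives $d_j^2\le4l$, except with probability $2e^{-cl}$. By Markov's inequality, at least half of the rows satisfy this bound, except with probability $Ce^{-cl}$.

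Third, $\|G_l^+a\|^2\ge n/(64l)$. This follows from Lemma 2(ii), because $a$ is independent of $G_l$ and $\|G_l^+\|_F^2/\|G_l^+\|^2\ge cl$.

A unit vector $(x_1,x')\in E$ satisfies $G_lx'=-x_1a$, so $|x_1|\,\|G_l^+a\|\le\|x'\|\le1$. Since $\|P_Ee_1\|$ is the largest such $|x_1|$, we obtain

$$P\{n\|P_Ee_1\|^2>64l\}\le Ce^{-cl}.$$

For $l>n/2$ this event is empty. The moment bound follows, and it implies $\mathbb E\sum_i\|P_Ee_i\|^4\to0$.

(ii) Fix $p>m$. Let $J$ be a uniformly random set of $p$ indices, independent of $G$, and put $E_J:=\{x_J:x\in E\}\subset\Re^p$. Denote by $G_J$ and $G_{J^c}$ the corresponding column blocks. W.h.p. $\ker G_{J^c}^T$ has dimension $p-m$. Let the columns of $Z$ be an orthonormal basis of it, chosen as a function of $G_{J^c}$. Then $E_J=\ker(Z^TG_J)$.

By part (i) applied to $G_{J^c}^T$, the largest row norm of $Z$ is $o(1)$. Since $Z$ is independent of $G_J$, Lindeberg's theorem shows that $Z^TG_J$ converges in law to a standard Gaussian $(p-m)\times p$ matrix. Thus $\Delta(E_J)$ converges in law to $\Delta(U_p)$, where $U_p$ is a uniformly random $m$-dimensional subspace of $\Re^p$. Representing $U_p$ as the range of a Gaussian $p\times m$ matrix, the uniform law of large numbers gives $\Delta(U_p)\to0$ in probability as $p\to\infty$.

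It remains to compare $E_J$ with $E$, which has dimension $m$ w.h.p. Let $Q$ be an orthonormal basis matrix of $E$, and let $\xi_i^T$ be the rows of $\sqrt nQ$. For a unit vector $a\in\Re^m$ and $r\in\{1,2\}$, consider

$$\frac1p\sum_{i\in J}|\xi_i^Ta|^r-\frac1n\sum_{i=1}^n|\xi_i^Ta|^r. \tag{4}$$

This is a sampling error, and by (i) its second moment is at most $C_m/p$. Its Lipschitz constant in $a$ has expectation at most $C_m$. Using a finite net of the unit sphere, we see that Eq. 4 tends to zero in probability as $p\to\infty$, uniformly in $a$ and $n$.

For $x=Qa$, the second average in Eq. 4 equals $\|x\|_1/\sqrt n$ when $r=1$, and equals 1 when $r=2$. Hence $\|x_J\|_1/(\sqrt p\|x_J\|)$ approximates $\|x\|_1/\sqrt n$ uniformly over unit vectors $x\in E$. Letting first $n\to\infty$ and then $p\to\infty$ proves (ii). □

From now on we work on the event that $A$ and $B$ are nonsingular and $\|B\|\le3\sqrt n$, which holds w.h.p. Let $s:=\sigma_{\min}(A)$, and let $u,v$ be unit vectors, chosen as functions of $A$, with $Av=su$ and $A^Tu=sv$. Define

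$$\|x\|_A:=\frac{\|Ax\|}{s},\qquad \mathcal E:=\{x:\|Ax\|\le s\},\qquad \mathcal E':=\{w:\|A^Tw\|\le s\}.$$

Both ellipsoids lie in the unit ball, and $v\in\mathcal E$, $u\in\mathcal E'$.

**Lemma 4** *Suppose that Assumption 1 holds.*

*(i) For each $\varepsilon>0$ there is $N_\varepsilon$ such that, for all large $n$, with probability at least $1-\varepsilon$, both $\mathcal E$ and $\mathcal E'$ have $\varepsilon$-nets of at most $N_\varepsilon$ points.*

*(ii) $\sup_{w\in\mathcal E'}\|w\|_\infty=o(1)$.*

*(iii) $\sup_{x\in\mathcal E}\big|\,\|x\|_1/\sqrt n-\sqrt{2/\pi}\,\|x\|\,\big|=o(1)$.*

**Proof.** Let $G$ consist of the first $n-m$ rows of $A$. Every $x\in\mathcal E$ satisfies

$$dist(x,\ker G)\le\|Gx\|/\sigma_{\min}(G)\le s/\sigma_{\min}(G).$$

Given $\eta>0$, Lemma 2(i) and (iii) allow us to fix $m$ so that this bound is at most $\eta$ with probability at least $1-\eta$, for all large $n$. Then $\mathcal E$ lies within distance $\eta$ of the unit ball of the $m$-dimensional space $\ker G$. The same argument applies to $\mathcal E'$ and $A^T$. This proves (i). The functions in (ii) and (iii) are 2-Lipschitz and $\eta$ is arbitrary, so these parts follow from Lemma 3. □

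We now bring in $B$. Put

$$T:=\frac{sA^{-1}B}{\sqrt n},\qquad \lambda:=\frac{ts}{\sqrt n}.$$

Then

$$\frac{sA^{-1}}{\sqrt n}H_t(x)=\lambda x+T|x|,\qquad \|Ty\|_A\le3\|y\|,\qquad \lambda\,\kappa(t)=\frac{\|B\|}{\sqrt n}=2+o(1). \tag{5}$$

**Lemma 5** *Suppose that Assumption 1 holds, and fix $L>0$.*

*(i) $\max_{D\in\mathcal D}\|TDx\|=\frac2\pi\|x\|+o(1)$, uniformly for $\|x\|_A\le L$.*

*(ii) Let $f_i^+,f_i^-:\Re\to\Re$ be 1-Lipschitz functions that vanish at zero and depend only on $A$. Put*
$$\epsilon_i:=sgn(u^TB_i),\qquad f(x)_i:=f_i^{\epsilon_i}(x_i),\qquad \psi(x):=\frac1{\sqrt{2\pi n}}\sum_i\big(f_i^+(x_i)-f_i^-(x_i)\big).$$
*Then $\psi$ is 1-Lipschitz, and $\|Tf(x)-\psi(x)v\|=o(1)$, uniformly for $\|x\|_A\le L$.*

*(iii) $\|T\|=1+o(1)$.*

**Proof.** The Lipschitz bound on $\psi$ follows from $\|\cdot\|_1\le\sqrt n\|\cdot\|$. As $y$ ranges over the unit ball, $w=sA^{-T}y$ ranges over $\mathcal E'$, with $y^TT=w^TB/\sqrt n$ and $y^Tv=w^Tu$. Also $\max_{\mathcal E'}\|w\|=1$. It therefore suffices to prove the following, uniformly for $w\in\mathcal E'$ and $x\in L\mathcal E$:

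$$\begin{aligned}
\frac1{\sqrt n}\sum_i|w^TB_i|\,|x_i|&=\frac2\pi\|w\|\,\|x\|+o(1),\\
\frac1{\sqrt n}\sum_i(w^TB_i)f_i^{\epsilon_i}(x_i)&=(w^Tu)\,\psi(x)+o(1),\\
\frac1n\sum_i(w^TB_i)^2&=\|w\|^2+o(1).
\end{aligned} \tag{6}$$

When $\|B\|\le3\sqrt n$, all main terms in Eq. 6 are Lipschitz in $(w,x)$, with constants depending only on $L$. By Lemma 4(i), it is enough to treat a single pair $(w,x)$ that depends only on $A$.

Condition on $A$. Each left side is a sum of independent terms and has variance $O(1/n)$, so we need only compute its mean. This is immediate for the third line.

By Lemma 4(ii), $\|w\|_\infty$ and $\|u\|_\infty$ are $o(1)$. Apply Lindeberg's theorem to $(w^TB_i,u^TB_i)$ along subsequences on which the covariance converges. The second coordinate has variance one, and bounded second moments give uniform integrability. Hence

$$\mathbb E\big[|w^TB_i|\,\big|\,A\big]=\sqrt{2/\pi}\,\|w\|+o(1),\qquad \mathbb E\big[\epsilon_i\,w^TB_i\,\big|\,A\big]=\sqrt{2/\pi}\,w^Tu+o(1),$$

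with errors independent of $i$. The first formula and Lemma 4(iii) give the first line of Eq. 6. For the second line, write

$$f_i^{\epsilon_i}=\tfrac12(f_i^++f_i^-)+\tfrac12\epsilon_i(f_i^+-f_i^-).$$

The first half contributes mean zero. The second contributes $(w^Tu+o(1))\psi(x)$, and $|\psi(x)|\le L$. □

Part (iii) and Eq. 5 give $\|(tA)^{-1}B\|=(\frac12+o(1))\kappa(t)$, as stated in the introduction. We can now prove Eq. 3.

**Theorem 1** *Suppose that Assumption 1 holds. Then*

$$\sup_{t>0}\ \frac1{\sqrt n}\Big|\gamma(t)-\Big(\sigma_{\min}(tA)-\frac1\pi\sigma_{\max}(B)\Big)_+\Big|=o(1).$$

**Proof.** By Eq. 5, we must show that $\gamma(t)/\sqrt n=(\lambda-2/\pi)_++o(1)$ uniformly. First let $\lambda\ge2/\pi$.

Choose $D\in\mathcal D$ and a unit vector $x$ with $\|(tA+BD)x\|=\gamma(t)$. Since $\gamma(t)\le ts$, we have $\|x\|_A\le1+3/\lambda\le6$. Since $\|sA^{-1}\|=1$, Lemma 5(i) gives

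$$\gamma(t)/\sqrt n\ge\|\lambda x+TDx\|\ge\lambda-2/\pi-o(1).$$

For the reverse inequality, take $f_i^\pm(r)=\mp sgn(v_i)\,r$ in Lemma 5(ii). Then $f(x)=Sx$ for a signature matrix $S$, and Lemma 4(iii) gives $\psi(v)=-2/\pi+o(1)$. Thus $q:=TSv+\frac2\pi v$ has norm $o(1)$. For $x:=v-q/\lambda$, the identities $tAT=\lambda B$ and $Av=su$ yield

$$(tA+BS)x=\sqrt n\,(\lambda-2/\pi)\,u-BSq/\lambda.$$

Consequently, uniformly for $\lambda\ge2/\pi$,

$$\frac{\gamma(t)}{\sqrt n}\le\frac{\lambda-2/\pi+3\|q\|/\lambda}{1-\|q\|/\lambda}=\lambda-\frac2\pi+O(\|q\|).$$

Finally, for $\lambda<2/\pi$, Lemma 1(ii) bounds $\gamma(t)$ by its value at $\lambda=2/\pi$, which is $o(\sqrt n)$. □

Above the threshold, Theorem 1 says only that $\gamma(t)$ is small. The next theorem shows that it vanishes, and that the largest number of solutions jumps from one to an unbounded value.

**Theorem 2** *Suppose that Assumption 1 holds. Fix $\varepsilon>0$, $K>\pi+\varepsilon$ and an integer $N\ge2$. W.h.p. the following hold for all $t>0$ simultaneously.*

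*(i) If $\kappa(t)\le\pi-\varepsilon$, then Eq. 1 has exactly one solution for every $b$.*

*(ii) If $\pi+\varepsilon\le\kappa(t)\le K$, then Eq. 1 is solvable for every $b$ and has at least $N$ solutions for some $b$.*

*(iii) If $\kappa(t)\ge\pi+\varepsilon$, then $\gamma(t)=0$, so Eq. 1 has more than one solution for some $b$.*

**Proof.** Part (i) follows from Theorem 1 and Lemma 1(iii). Part (iii) follows from (ii) and Lemma 1(i), (ii). In (ii), Eq. 5 shows that w.h.p. $\lambda$ lies in a fixed compact subset of $(0,2/\pi)$. We treat the two claims separately.

**Solvability.** Suppose that $\lambda x+\theta T|x|=0$ for a unit vector $x$ and some $\theta\in[0,1]$. Then $\|x\|_A\le3/\lambda$ by Eq. 5. Lemma 5(ii) with $f_i^\pm(r)=|r|$ gives $\lambda\le\|T|x|\|=o(1)$, which is w.h.p. false.

By compactness and homogeneity, $\|\lambda x+\theta T|x|\|\to\infty$ as $\|x\|\to\infty$, uniformly in $\theta$. Homotopy invariance shows that $x\mapsto\lambda x+T|x|$ has Brouwer degree one at every point. Hence $H_t$ is onto. This is the degree criterion of Radons and Tonelli-Cueto [8].

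**Many solutions.** By compactness, it suffices to treat $\lambda$ in a small neighborhood of a fixed $\lambda_0\in(0,2/\pi)$. Put $\theta:=\pi\lambda_0/2$ and $a:=(1-\theta)/(2N)$. We take the neighborhood given by $\lambda\ge\lambda_0/2$ and $N|\lambda-\lambda_0|\le a/10$.

Define two probability measures on $\{0,\dots,N\}$. The measure $\nu_-$ has mass $\theta+a$ at 0 and mass $2a$ at each even $j$ with $0<j<N$. The measure $\nu_+$ has mass $2a$ at each odd $j<N$. Both put their remaining mass at $N$. Then

$$\nu_-[0,j]-\nu_+[0,j]=\theta+(-1)^ja,\qquad 0\le j<N. \tag{7}$$

By Lemma 4(iii), the weights $|v_i|/\|v\|_1$ are uniformly $o(1)$. We can therefore choose integers $k_i^\pm\in\{0,\dots,N\}$, depending only on $A$, whose distributions under these weights converge to $\nu_\pm$. Apply Lemma 5(ii) with

$$f_i^\pm(r):=|r-k_i^\pm v_i|-k_i^\pm|v_i|.$$

Then $f(h)=|\bar x+h|-|\bar x|$, where $\bar x_i:=-k_i^{\epsilon_i}v_i$. Set $b:=H_t(\bar x)-(a/\pi)\sqrt n\,u$. By Eq. 5, the point $\bar x+h$ solves Eq. 1 exactly when

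$$\Psi(h):=\lambda h+Tf(h)+(a/\pi)v=0.$$

We have $\|v\|_1/\sqrt{2\pi n}=1/\pi+o(1)$. By Eq. 7, the function $r\mapsto\psi(rv)$ is therefore affine on $[j,j+1]$, with slope $-\lambda_0-(-1)^j2a/\pi+o(1)$. It follows that

$$\lambda_0j+\psi(jv)+a/\pi=(-1)^ja/\pi+o(1),\qquad 0\le j\le N. \tag{8}$$

Let $\Pi:=I-vv^T$, and consider the compact convex set

$$\mathcal K:=\{p\perp v:\ \|p\|\le a/10,\ \|p\|_A\le6(N+1)/\lambda_0\}.$$

For $h=rv+p$ with $r\in[0,N]$ and $p\in\mathcal K$, we have $\|h\|\le N+1$, and $\|h\|_A$ is bounded by a constant. Lemma 5(ii) gives $\|\Pi Tf(h)\|=o(1)$. Since $v$ is a right singular vector of $A$, the projector $\Pi$ does not increase $\|\cdot\|_A$, so $\|\Pi Tf(h)\|_A\le3(N+1)$. Thus, w.h.p., $-\Pi Tf(h)/\lambda\in\mathcal K$ for all such $h$.

Moreover, Lemma 5(ii) and Eq. 8 give, w.h.p., for all $p\in\mathcal K$ and $0\le j\le N$,

$$(-1)^j\,v^T\Psi(jv+p)\ge a/\pi-a/10-a/10-o(1)>0. \tag{9}$$

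For $0\le j<N$, let $[\cdot]_j$ denote projection onto the interval $[j,j+1]$. The continuous map

$$(r,p)\mapsto\Big(\big[r+(-1)^jv^T\Psi(rv+p)\big]_j,\ -\Pi Tf(rv+p)/\lambda\Big)$$

sends $[j,j+1]\times\mathcal K$ into itself, so it has a fixed point by Brouwer's theorem. Eq. 9 excludes $r=j$ and $r=j+1$. The two fixed point equations then say that $v^T\Psi=0$ and $\Pi\Psi=0$. We obtain a zero $h$ of $\Psi$ with $v^Th\in(j,j+1)$ for each of the $N$ values of $j$. □

## 3 Algorithm and Convergence

We recall the method of [3], which belongs to the family introduced by Qi, Sun and Zhou [7]. For $z=(\mu,x)\in\Re\times\Re^n$, put

$$\Phi(z)_i:=\sqrt{\mu^2+x_i^2},\qquad F(z):=\big(\mu,\ tAx+B\Phi(z)-b\big),\qquad e^0:=(1,0).$$

**Algorithm 1** *(Jiang [3])* Write $\tau_k:=\min\{1,\|F(z^k)\|\}$.

**Step 0** Take $\delta,\sigma\in(0,1)$, a point $z^0=(\mu_0,x^0)$ with $\mu_0>0$, and $\beta>1$ with $\tau_0^2\le\beta\mu_0$.

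**Step 1** Solve $F'(z^k)\Delta z^k=-F(z^k)+(\tau_k^2/\beta)e^0$.

**Step 2** Find the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ for which $z^{k+1}:=z^k+\alpha_k\Delta z^k$ satisfies
$$\|F(z^{k+1})\|\le[1-\sigma(1-1/\beta)\alpha_k]\,\|F(z^k)\|.$$
Increase $k$ and return to Step 1.

We say that the algorithm *breaks down* if $F'(z^k)$ is singular. Until that happens, Step 1 gives

$$\|F(z^k+\alpha\Delta z^k)\|\le[1-(1-1/\beta)\alpha]\,\|F(z^k)\|+O(\alpha^2), \tag{10}$$

so the line search terminates. Since $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\tau_k^2/\beta$, induction gives $0<\tau_k^2/\beta\le\mu_k\le\mu_0$. Note also that $\partial\Phi/\partial x\in\mathcal D$ and $\|\Phi(z)-|x|\|\le\sqrt n\,\mu$.

The next two lemmas are deterministic. The first is the standard convergence argument of [1, 3, 7], which we include for completeness.

**Lemma 6** *If $\gamma(t)>0$, then Algorithm 1 never breaks down, and $z^k$ converges quadratically to $z^*=(0,x^*)$, where $x^*$ solves Eq. 1.*

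**Proof.** The block triangular form of $F'$ shows that $F'(z)^{-1}$ exists and is uniformly bounded for $\mu>0$. By Lemma 1, $\|F(z)\|$ and $\|z-z^*\|$ are within constant factors of each other.

Suppose that $\|F(z^k)\|$ does not tend to zero. Then $\mu$ is bounded away from zero on all search segments, and $\Delta z^k$ is bounded. The remainder in Eq. 10 is therefore uniform in $k$, so $\inf_k\alpha_k>0$. Step 2 then forces $\|F(z^k)\|\to0$, a contradiction. Hence $z^k\to z^*$.

If $x_i^*\ne0$, then $\Phi_i$ is smooth near $z^*$. If $x_i^*=0$, then $\Phi_i(z)-\Phi_i(z^*)=\Phi_i'(z)(z-z^*)$ by homogeneity. Thus $F(z)-F'(z)(z-z^*)=O(\|z-z^*\|^2)$, and Step 1 gives $\|z^k+\Delta z^k-z^*\|=O(\|z^k-z^*\|^2)$. Unit steps are therefore eventually accepted, and the convergence is quadratic. □

For the converse, it is not enough to exhibit a local minimum of the residual, because a long Newton step could jump away from it. The next lemma rules out such jumps.

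**Lemma 7** *Suppose that $\gamma(t)=0$, that $B$ is nonsingular, and that $tA+BS$ is nonsingular for every signature matrix $S$. Fix $\mu_0>0$. There is a nonempty open set of pairs $(b,x^0)$ such that, for all admissible $\delta,\sigma,\beta$, Algorithm 1 either breaks down or satisfies $\inf_k\|H_t(x^k)-b\|>0$.*

**Proof.** The function $D\mapsto\det(tA+BD)$ is affine in each diagonal entry. It vanishes somewhere on the cube $\mathcal D$ but at no vertex, so it has opposite signs at two adjacent vertices. After relabeling the coordinates, the matrix

$$M_0:=tA+B\,diag\{d,s_2,\dots,s_n\}$$

is singular for some $|d|<1$ and $s_j\in\{\pm1\}$. Let $y\ne0$ satisfy $y^TM_0=0$. Then $y^TB_1\ne0$, since otherwise $y$ would also annihilate a vertex matrix. Normalize so that $y^TB_1=1$. Whenever $s_jx_j>0$ for all $j\ge2$, we have

$$y^TH_t(x)=|x_1|-dx_1\ge0. \tag{11}$$

Put $\bar x:=(0,s_2,\dots,s_n)^T$. For $R>0$, consider the nonempty open set of pairs

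$$b=RH_t(\bar x)+g,\qquad \|g\|<1,\quad y^Tg<0,\qquad \|x^0-R\bar x\|<1.$$

Below, "bounded" means bounded independently of $R$, $k$, the pair and the parameters $\delta,\sigma,\beta$.

Since $\|F(z^k)\|\le\|F(z^0)\|$ and $\mu_k\le\mu_0$, both $F(z^k)$ and $H_t(x^k)-RH_t(\bar x)$ are bounded. So each iterate is within bounded distance of one of the finitely many points $R(tA+BS)^{-1}H_t(\bar x)$. Hence there are constants $K_0\ge1$ and $c_0>0$ such that, for large $R$, each iterate is either *near*, meaning $\|x^k-R\bar x\|\le K_0$, or *far*, meaning $\|x^k-R\bar x\|\ge c_0R$. The starting point is near.

Suppose that, along a sequence $R\to\infty$, some near iterate $z=(\mu,x)$ is followed by a far iterate $z'=(\mu',x+h)$. Let $D:=\partial\Phi(z)/\partial x$. By Step 1, $F'(z)(z'-z)$ is bounded, and hence so is $(tA+BD)h$.

The vector $F(z')-F(z)$ is also bounded. Subtracting and using the nonsingularity of $B$, we find that $\Phi(z')-\Phi(z)-Dh$ is bounded. Since $x_1,\mu,\mu'$ are bounded, its first component shows that $|h_1|-D_{11}h_1$ is bounded.

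Now $\|h\|\to\infty$, and $D_{jj}\to s_j$ for $j\ge2$. Pass to a subsequence on which $h/\|h\|\to\xi$ and $D\to D_\infty$. Then

$$(tA+BD_\infty)\xi=0,\qquad (D_\infty)_{11}\,\xi_1=|\xi_1|.$$

Thus $(tA+BS)\xi=0$ for $S=diag\{sgn(\xi_1),s_2,\dots,s_n\}$, which contradicts the hypothesis.

For a sufficiently large $R>K_0$, all iterates are therefore near. Since $y^TH_t(\bar x)=0$, Eq. 11 gives $y^T(H_t(x^k)-b)\ge-y^Tg>0$ for every $k$. □

**Theorem 3** *Suppose that Assumption 1 holds. Fix $\varepsilon>0$ and $K>\pi+\varepsilon$. W.h.p. the following hold.*

*(i) For every $t$ with $\kappa(t)\le\pi-\varepsilon$, every $b$ and every choice in Step 0, Algorithm 1 converges quadratically to the unique solution of Eq. 1.*

*(ii) For all but finitely many $t$ with $\pi+\varepsilon\le\kappa(t)\le K$, and every $\mu_0>0$, there is a nonempty open set of pairs $(b,x^0)$ for which Eq. 1 is solvable, yet Algorithm 1 either breaks down or satisfies $\inf_k\|H_t(x^k)-b\|>0$.*

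**Proof.** Part (i) follows from Theorem 2(i), Lemma 1(iii) and Lemma 6. For (ii), Theorem 2 gives $\gamma(t)=0$ and solvability for every $b$. Since $A$ is nonsingular, each $\det(tA+BS)$ is a nonzero polynomial in $t$. Lemma 7 applies outside the finitely many roots of these polynomials. □

## 4 The Test Problem

The matrices in the experiments of [3] satisfy Assumption 1 after division by $\sqrt8$. The scale used there is $t=(\sigma_{\max}(B)^2+0.01)/\sigma_{\min}(A)^2$, so $\kappa(t)\le\sigma_{\min}(A)/\sigma_{\max}(B)$, which is of order $1/n$. Those instances are thus far below the threshold. For a deterministic scale of the critical order $n$, there is an explicit limit law.

**Corollary 1** *Suppose that Assumption 1 holds, and let $t=rn$ with $r>0$ fixed. Then*

$$P\{\text{Eq. 1 is uniquely solvable for every } b\}\to\exp\Big(-\frac2{\pi r}-\frac2{\pi^2r^2}\Big),$$

*whereas $P\{\text{Eq. 2 holds}\}\to\exp(-2/r-2/r^2)$.*

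**Proof.** We have $\kappa(rn)=(2+o(1))/(r\sqrt n\,\sigma_{\min}(A))$. By Lemma 2(iii), $P\{\kappa(rn)<k\}\to e^{-y-y^2/2}$ with $y=2/(kr)$, for each $k>0$. The choice $k=1$ gives the second limit. For the first, apply Theorem 2 with $k=\pi\pm\varepsilon$ and let $\varepsilon\to0$. □

Table 1: Limiting probabilities for $t=rn$, evaluated from Corollary 1

| $r$ | Eq. 2 holds | Uniquely solvable for every $b$ |
|---|---|---|
| 0.5 | $6\times10^{-6}$ | 0.124 |
| 1 | 0.018 | 0.432 |
| 2 | 0.223 | 0.691 |
| 4 | 0.535 | 0.842 |

## 5 Final Remarks

Under Assumption 1, the constant 1 in the singular value condition can asymptotically be replaced by any number below $\pi$, and by no number above it. This applies to unique solvability for all right-hand sides and to global convergence of Algorithm 1. The constant does not depend on the laws of the entries.

Our proofs give no rate in $n$. The bad right-hand sides in Theorems 2 and 3 are built from $A$ and $B$, so these theorems make no claim of failure for a right-hand side drawn at random. The width of the transition at $\pi$, and the growth rate of the largest number of solutions above it, remain open.
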